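# The Bayes Regret of the Many-Armed Bandit With Delayed Responses Is as Hard to Approximate as Set Cover

Claude

*Autonomous unpublished manuscript*

## Summary

Each of a sequence of patients receives one of $K$ treatments (arms). Lifetimes are geometric and are observed in real time. The arms have independent priors of finite support, and discounting is uniform or geometric with horizon $n$.

For every set system we construct such a bandit in which delay multiplies the Bayes regret by the size of the smallest cover, up to an error below $1/10$. The construction uses widely separated mean lifetimes. It has two consequences. Under geometric discounting, every stationary index strategy has regret nearly $K/2$ times the minimum on some bandit with $n$ polynomial in $K$. When $n$ is written in binary, approximating the minimum regret within a factor $(1-\delta)\ln\ln n$ is NP-hard for every $\delta\in(0,1)$.

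The same hardness holds in a limiting model in which good arms cure, even if each arm is bad with probability at most $1/\log_2 n$. For that class we give a polynomial-time strategy with the matching ratio $O(\log\log n)$, for any number of arms.

## 1. Introduction

### 1.1. The Many-armed Bandit with Delayed Responses

When responses are immediate and discounting is geometric, a bandit with independent arms is solved by comparing each arm separately with a known arm (Gittins and Jones, 1974; Whittle, 1980). Eick (1985, 1988a) analyzes this comparison for clinical trials in which earlier lifetimes are still censored when the next patient arrives. Eick (1988b) and Caro and Yoo (2010) use such comparisons to define indices for delayed responses. We ask whether the many-armed problem can be solved in this way, or in any efficient way, if the regret need only be within a constant factor of the minimum.

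Earlier guarantees are of other kinds. Guha, Munagala, and Pál (2010) approximate the total reward when delays are short relative to the horizon. Joulani, György, and Szepesvári (2013) and Wu and Wager (2022) bound regret in terms of the delays, without comparing it with the Bayes optimum. Guha and Munagala (2014), for two arms, and Sellke and Valiant (2026), in general, do make such a comparison. They show that with immediate responses Thompson sampling misses a designated best arm at most twice as often as necessary. On the negative side, Papadimitriou and Tsitsiklis (1999) prove that general restless bandits are PSPACE-hard. There the transition laws may be chosen freely, whereas here an arm changes only through Bayes' rule.

We use Eick's model with $K\ge2$ unknown arms. Arm $i$ has a parameter $\theta_i\in(0,1)$ with prior $\mu_i$, and the parameters are independent. Given the parameters, lifetimes are independent. A lifetime $X$ on arm $i$ satisfies

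$$P\{X\ge d\mid\theta_i\}=\theta_i^d,\quad d=0,1,\dots,\qquad E[X\mid\theta_i]=m(\theta_i)=\frac{\theta_i}{1-\theta_i}.$$

The patient arriving at time $t=0,1,\dots$ receives arm $a_t$. For a patient treated at time $s<t$, we know $\min(X,t-s)$ at time $t$, and a death has been observed if $X<t-s$. The *state* of an arm is its posterior together with the number of its patients who are alive, which Eick calls its information bank. All banks start empty. Strategies may be randomized.

For an integer $n\ge2$, the *horizon*, we consider two discount sequences. The uniform sequence has $\alpha_{t+1}=1$ for $t<n$ and $\alpha_{t+1}=0$ otherwise. The geometric sequence has $\alpha_{t+1}=(1-1/n)^t$. Results apply to both unless one is specified. The *regret* of a strategy $\tau$ is

$$R(\tau)=E_\tau\sum_{t\ge0}\alpha_{t+1}\Big[\max_i m(\theta_i)-m(\theta_{a_t})\Big].$$

Minimizing regret is equivalent to maximizing expected discounted lifetime. Put $R=\inf_\tau R(\tau)$. Let $R_0$ be the corresponding infimum when each lifetime is revealed before the next patient arrives.

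We also use a limiting model, the *cure bandit*, in which $\mu_i$ may have an atom at 1. Arm $i$ is *good* if $\theta_i=1$ and *bad* otherwise. A death is then conclusive, like a breakdown in the conclusive case of Keller and Rady (2015). The regret is the expected discounted number of avoidable deaths:

$$L(\tau)=E_\tau\sum_{t\ge0}\alpha_{t+1}1\{a_t\text{ is bad and some arm is good}\},\qquad L=\inf_\tau L(\tau).$$

In computational statements the priors have finite support. The input lists their rational atoms and masses, together with $n$, all in binary.

### 1.2. Summary of Results

Theorem 2.1 is the basic result. It represents an arbitrary set system by a bandit for which $R/R_0$, rounded to the nearest integer, is the cover number.

Section 3 draws the consequences. Theorem 3.1 shows that stationary index strategies can lose a factor of nearly $K/2$ under geometric discounting. Theorem 3.2 shows that approximating the regret within $(1-\delta)\ln\ln n$ is NP-hard. Corollary 3.3 allows unlimited computation on each arm separately, with the results stored in tables of polynomial length. Unless NP $\subseteq$ P/poly, no constant factor is attainable even then.

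Theorem 4.1 gives an efficient strategy for cure bandits. If each arm is bad with probability at most $1/\log_2n$, its ratio to the optimum is $O(\log\log n)$. Unless P $=$ NP, this is the best possible order for that class.

## 2. Set Systems as Bandits

### 2.1. Opening Plans

For a sequence of arms $a=(a_0,a_1,\dots)$, the *exposure* of arm $i$ at time $t$ is

$$e_i(t)=\sum_{s<t:\ a_s=i}(t-s).$$

The exposures sum to $t(t+1)/2$. The exposures of one arm at its successive uses are strictly increasing integers, starting from 0.

The *opening plan* of a strategy is the sequence of arms it uses as long as no death is observed. For a randomized strategy the plan depends on the random seed. Given the seed and the parameters,

$$P\{\text{no death is observed by time }t\}=\prod_i\theta_i^{e_i(t)},\tag{2.1}$$

where the exposures are those of the opening plan.

### 2.2. The Representation Theorem

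Let $S_1,\dots,S_K$ be sets with union $\{1,\dots,N\}$, where $K\ge2$ and $N\ge1$. A *cover* is a set of indices whose sets have this same union. Let $c^*$ be the least size of a cover. Put

$$M=(10KN)^2,\qquad n=M^{5N+2},\qquad T=n/M,\qquad\varepsilon=n^{-2}.$$

Define weights $w_j=M^{-5j}$ for $0\le j\le N$, and atoms

$$\beta_0=1/M,\qquad\beta_j=1-M^{-10j-2}\quad(1\le j\le N).$$

Let $B_i=\{0,1,\dots,N\}\setminus S_i$. The prior $\mu_i$ has mass $\varepsilon w_j$ at $\beta_j$ for each $j\in B_i$, and its remaining mass at $\theta^*=1-\eta$. For the lifetime version take $\eta=n^{-5}$, and for the cure version take $\eta=0$. In both versions call an arm good if its parameter is $\theta^*$, and bad otherwise. Each arm is bad with probability at most $2\varepsilon$.

Thus element $j$ is a possible defect of a treatment, and defects with larger $j$ are rarer and slower to appear. Arm $i$ is known to be free of the defects in $S_i$. It can therefore be used cheaply while patients already treated rule out those defects for the other arms. Because of defect 0, the first use of each arm has a fixed cost.

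For a sequence $a$, let $C(a)$ be the set of arms used before time $T$ if this set is a cover. Otherwise let $C(a)=\{1,\dots,K\}$. In either case $C(a)$ is a cover.

**Theorem 2.1.** In the lifetime version put $v=\varepsilon m(\theta^*)$.

(a) Every strategy $\tau$ with opening plan $a$ satisfies $R(\tau)\ge(1-4/M)\,v\,E|C(a)|$.

(b) $R\le(1+7N/M)\,v\,c^*$.

(c) $|R/R_0-c^*|<1/10$.

Parts (a) and (b) also hold in the cure version, with $L$ in place of $R$ and $v=\varepsilon$.

The proof rests on two deterministic lemmas. Write

$$g_i(x)=\sum_{j\in B_i}w_j\beta_j^x.$$

Then $\varepsilon g_i(x)$ is the probability that arm $i$ is bad and shows no death in exposure $x$.

**Lemma 2.2.** Every sequence $a$ satisfies $\sum_{t<T}g_{a_t}(e_{a_t}(t))\ge|C(a)|$.

**Proof.** The first use of an arm contributes at least $w_0=1$. This suffices if the arms used before $T$ form a cover.

Otherwise some $j\ge1$ belongs to $B_i$ for each of these arms. For $t<M^{5j+1}\le T$, every exposure is at most $M^{10j+2}/2$. Bernoulli's inequality then gives $\beta_j^{e_{a_t}(t)}\ge1/2$. These times contribute at least $M^{5j+1}w_j/2=M/2\ge K$. □

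**Lemma 2.3.** For each cover $C$ there is an infinite sequence $a$ with

$$\sum_{t\ge0}g_{a_t}(e_{a_t}(t))\le(1+6N/M)|C|.$$

**Proof.** In round 0 use each arm of $C$ once. In round $j=1,\dots,N$, first use each arm of $C$ for $M^{5j-1}$ patients. Then use an arm $i\in C$ with $j\in S_i$ for $M^{5j+4}$ patients. After round $N$ stay with any arm of $C$. The number of patients before round $j\ge1$ is at most

$$K+\sum_{l=1}^{j-1}\big(KM^{5l-1}+M^{5l+4}\big)\le2M^{5j-1}.$$

Fix $i\in C$. We bound the total contribution of each term of $g_i$. The exposures at distinct uses are distinct, so the term $j=0$ contributes at most $\sum_{x\ge0}M^{-x}\le1+2/M$.

Let $j\ge1$ belong to $B_i$. Arm $i$ is not used in the second part of round $j$. It is therefore used at most $3M^{5j-1}$ times through the end of that round, and these uses contribute at most $3/M$. Afterwards its exposure is at least $M^{5j-1}M^{5j+4}$. Its later uses contribute at most

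$$w_j\sum_{x\ge M^{10j+3}}\beta_j^x\le M^{5j+2}\exp(-M)\le1/M,$$

since $M\ge10N\ln M$. In all, arm $i$ contributes at most $1+(4N+2)/M$. □

**Proof of Theorem 2.1.** In the lifetime version measure losses in units of $m(\theta^*)=n^5-1$. In both versions a good arm then has loss 0, and a bad arm has loss at most 1. Since $m(\beta_j)\le n^2$, a bad arm has loss at least $1-1/M$ whenever a good arm exists.

(a) Condition on the seed. For $t<T$, consider the event that arm $a_t$ of the opening plan is bad, all other arms are good, and no death has been observed. By (2.1), its probability is at least

$$\varepsilon g_{a_t}(e_{a_t}(t))\,(1-2K\varepsilon)(1-\eta n^2).$$

On this event the strategy uses $a_t$. The last two factors, the loss, and $\alpha_{t+1}$ are each at least $1-1/M$. Sum over $t<T$ and apply Lemma 2.2.

(b) Follow the sequence of Lemma 2.3 for a smallest cover until a death is observed. From then on use arm 1 if it has had no death, and arm 2 otherwise. By (2.1), the expected loss before the first observed death is at most $\varepsilon(1+6N/M)c^*$.

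Suppose a bad arm $i\in\{1,2\}$ is used at a later time $t$. Then an arm other than $i$ has had a death. Either that arm is bad too, or a patient on a good arm has died. Given the parameters, the latter has probability at most $\eta t^2$. A loss of this kind therefore occurs at time $t$ with probability at most $4\varepsilon(2K\varepsilon+\eta t^2)$.

Both discount sequences satisfy $\sum\alpha_{t+1}\le n$ and $\sum t^2\alpha_{t+1}\le2n^3$. Hence the expected later loss is at most $4\varepsilon(2K/n+2/n^2)\le\varepsilon/M$, which proves (b).

(c) The argument for (a), applied to the first patient alone, gives $R_0\ge(1-4/M)v$.

With immediate responses, give arm 1 to the first patient. Keep it if that lifetime is at least $n^3$, and otherwise use arm 2 forever. A bad arm passes this test with probability at most $(1-n^{-2})^{n^3}\le\exp(-n)$. The test is failed with probability at most $2\varepsilon+\eta n^3=3n^{-2}$. Thus

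$$R_0/v\le g_1(0)+2n\exp(-n)+6/n\le1+1/M.$$

With (a) and (b), this gives

$$(1-5/M)c^*\le R/R_0\le(1+12N/M)c^*.$$

Finally, $12Nc^*/M\le12NK/M<1/10$. □

## 3. Impossibility Theorems

### 3.1. Index Strategies

A *stationary index strategy* assigns a number to each possible state of an arm. It uses the arm whose state has the largest number, breaking ties by the smallest label. The assignment may depend arbitrarily on $K$ and on the discount factor. Under geometric discounting this includes every rule that ranks arms by their break-even values against a known arm.

**Theorem 3.1.** Let $K\ge2$ and take geometric discounting with $n=(20K)^{24}$. For every stationary index strategy $\tau$ there is a $K$-armed bandit with three-point priors such that

$$R(\tau)\ge(K/2-1/10)R>0.$$

The same holds for $L$ and cure bandits.

**Proof.** Take $N=2$ in Section 2.2, and consider the priors belonging to the sets $\{1\}$ and $\{2\}$. Compare their indices when the bank is empty. Give the prior with the larger index to arms $1,\dots,K-1$, choosing either one in case of a tie. Give the other prior to arm $K$. Then $c^*=2$.

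The state of an unused arm does not change. Hence $\tau$ cannot use arm $K$ until it has used all the others. Every cover contains arm $K$, so $|C(a)|=K$. By Theorem 2.1, the ratio is at least

$$\frac{(1-4/M)K}{2(1+14/M)}\ge\frac K2-\frac{9K}{M}\ge\frac K2-\frac1{10}.\qquad\square$$

### 3.2. Hardness of Approximation

We use two results on set cover.

**(S1)** For each $\delta\in(0,1)$ there is a $d$ such that approximating $c^*$ within a factor $(1-\delta)\ln N$ is NP-hard on set systems with $K\le N^d$ (Dinur and Steurer, 2014, strengthening Feige, 1998).

**(S2)** For each constant $\rho$ there is a $d$ such that approximating $c^*$ within a factor $\rho$ is NP-hard on set systems with all $|S_i|\le d$ (Trevisan, 2001).

To approximate $R$ within a factor $\rho$ is to output a number in $[R,\rho R]$. A guarantee with a growing factor is required only for sufficiently large $n$ or $K$, as appropriate.

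Call a family of strategies *efficient* if a polynomial-time algorithm, given the bandit, lists the first $n$ terms of the opening plan. The list consists of blocks of the form "use arm $i$ for the next $r$ patients." Nothing is required of the strategy after a death.

**Theorem 3.2.** Fix $\delta\in(0,1)$.

(a) Approximating $R$ within a factor $(1-\delta)\ln\ln n$ is NP-hard.

(b) Unless P $=$ NP, no efficient family of deterministic strategies guarantees $R(\tau)\le(1-\delta)(\ln\ln n)R$.

Both statements also hold with the factor $c\ln K$, for an absolute constant $c>0$. All of them hold for $L$ on cure bandits in which each arm is bad with probability at most $1/\log_2n$.

**Proof.** Apply the construction of Section 2.2 to the set systems of (S1), with $\delta/2$ in place of $\delta$. Each number in the construction has $O(N\log M)$ bits, so the construction takes polynomial time. Since $K\le N^d$,

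$$\ln\ln n=\ln(5N+2)+\ln\ln M=(1+o(1))\ln N.$$

By Theorem 2.1, $R/v=(1+o(1))c^*$. An approximation as in (a) would therefore approximate $c^*$ within $(1-\delta/2)\ln N$ for large $N$.

For (b), the cover $C(a)$ can be computed in polynomial time from the list of blocks. If $R(\tau)\le\rho R$, Theorem 2.1 gives $|C(a)|\le(1+12N/M)\rho c^*$. Apply (S1) again.

For the factor $c\ln K$, use (S1) with $\delta=1/2$ and the inequality $\ln N\ge d^{-1}\ln K$. The cure version has the same proof, and $2\varepsilon\le1/\log_2n$. □

This hardness does not come from the difficulty of one-armed calculations. Let a *table* be a string, of length polynomial in the input length, which is determined by $K$, the discount sequence, and the prior of a single arm. The rule producing the tables is arbitrary and need not be computable.

**Corollary 3.3.** Unless NP $\subseteq$ P/poly, no polynomial-time algorithm approximates $R$ within a constant factor, even when it is given a table for each arm.

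**Proof.** Use the set systems of (S2). For given $K$ and $N$ the horizon is fixed, and $\mu_i$ depends only on $S_i$. At most $(N+1)^d$ priors can occur. All their tables can be supplied as advice of polynomial length. By Theorem 2.1, the algorithm would then solve an NP-hard problem with polynomial advice. □

## 4. A Matching Strategy for Cure Bandits

### 4.1. The Approximation Theorem

Consider any cure bandit whose priors have finite support. Put $q_i=\mu_i\{1\}$ and $J=\lfloor\log_2n\rfloor$. Let $Q$ be the least value of $\prod_{i\in F}q_i$ over sets $F$ of at most $J+1$ arms. If $n\ge4$ and each $q_i\ge1-1/\log_2n$, then $Q\ge1/8$ for every $K$.

**Theorem 4.1.** Suppose $Q>0$. There is an efficient deterministic strategy $\tau$ with

$$L(\tau)\le\frac{730\,[1+\ln(J+1)]}{Q}\,L.$$

All of its planning, including revisions after deaths, takes polynomial time. If time polynomial in both the input length and $n$ is allowed, the factor $1+\ln(J+1)$ can be removed.

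Define

$$b_i(x)=\int_{\theta<1}\theta^x\,d\mu_i(\theta),\qquad\operatorname{cost}(a)=\sum_{t<n}b_{a_t}(e_{a_t}(t)).$$

Each $b_i$ is nonincreasing and at most 1. For a nonempty set $G$ of arms, let $D(G)$ be the least cost of a sequence using only arms in $G$. Let $\Gamma$ be the random set of good arms.

The proof has three parts. Lemma 4.2 bounds $L$ below in terms of $D$. Lemma 4.3 approximates $D$. Section 4.2 then builds the strategy.

**Lemma 4.2.** $E[D(\Gamma);\,|\Gamma|\ge2]\le2\exp(1)\,L$.

**Proof.** Take any strategy, and let $a$ be its actual sequence of arms. On $\{|\Gamma|\ge2\}$, replace each use of a bad arm by a use of some member of $\Gamma$. Each replacement costs at most 1, and the exposures in the other terms do not decrease. Therefore

$$D(\Gamma)\le\sum_{t<n}\Big[1\{a_t\notin\Gamma\}+1\{a_t\in\Gamma\}\,b_{a_t}(e_{a_t}(t))\Big].\tag{4.1}$$

Let $p_t$ be the probability that $a_t$ is bad and some arm is good. The first term in brackets has expectation at most $p_t$ on $\{|\Gamma|\ge2\}$.

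For the second term, fix $i$ and the other parameters $\theta_{-i}$. A history with no death on arm $i$ depends on $\theta_i$ through the likelihood factor $\theta_i^{e_i(t)}$. Integrating over $\theta_i<1$ gives

$$E\big[1\{a_t=i\}\,b_i(e_i(t))\mid\theta_i=1,\theta_{-i}\big]=P\{a_t=i,\ i\text{ is bad and has had no death}\mid\theta_{-i}\}.$$

Multiply by $q_i\le1$, integrate over those $\theta_{-i}$ for which another arm is good, and sum over $i$. The second term also has expectation at most $p_t$ on $\{|\Gamma|\ge2\}$.

The lemma follows from (4.1), since $\alpha_{t+1}\ge\exp(-1)$ for $t<n$. □

**Lemma 4.3.** For each nonempty $G$, one can list in polynomial time the blocks of a sequence $a^G$ of length $n$ which uses at most $J+1$ arms, all in $G$, and satisfies

$$\operatorname{cost}(a^G)\le\rho D(G),\qquad\rho=67\,[1+\ln(J+1)].$$

In time polynomial in the input length and $n$, one can take $\rho=67$.

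**Remark.** We reduce to a facility location problem with $J+1$ clients. As in Hochbaum (1982), we treat it as weighted set cover. We use the theorem of Chvátal (1979): repeatedly choosing a set of least weight per newly covered element covers $J+1$ elements at no more than $1+\ln(J+1)$ times the minimum weight.

**Proof.** Divide the integers $0\le z<2^{J+1}$, called *ticks*, into stages. Stage 0 is $\{0,1\}$, and stage $k=1,\dots,J$ is $[2^k,2^{k+1})$. Let $\ell_k$ be the length of stage $k$, and put $h_k=\lfloor2^{k-1}\rfloor$. Every tick of stage $k$ is at least $2h_k$.

Let $\mathcal U$ consist of the integers in $[0,32n]$ having at most $\lceil\log_2(J+1)\rceil+1$ significant binary digits. This set has $O(J^2)$ elements. Rounding an integer in $[0,16n]$ up to $\mathcal U$ multiplies it by at most $1+1/(J+1)$.

A *schedule* consists of an arm $i\in G$ and numbers $0=u_0\le u_1\le\dots\le u_r$ in $\mathcal U$, with $r\le J$. It calls for a batch of $2^l$ patients on arm $i$ just before tick $u_l$. Its *fee* is

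$$b_i(0)+\sum_{l=1}^r2^l\,b_i\big(2^{l-1}(u_l-u_{l-1})\big).\tag{4.2}$$

Its *charge* for serving stage $k$ is

$$\ell_k\,b_i\big(2^{l(k)}h_k\big),\qquad l(k)=\max\{l:u_l\le h_k\}.\tag{4.3}$$

A *solution* is a collection of schedules together with an assignment of every stage to one of them. Its weight is the sum of the fees and charges.

*Step 1: a solution gives a sequence whose cost is at most its weight.* At each tick $z$, first treat all batches due at $z$, in increasing order of $l$. Then treat one patient with the arm serving the stage of $z$. Keep the first $n$ patients.

A patient in batch $l\ge1$ meets an exposure of at least $2^{l-1}(u_l-u_{l-1})$, supplied by the preceding batch. The patient at tick $z$ of stage $k$ meets an exposure of at least $2^{l(k)}(z-u_{l(k)})\ge2^{l(k)}h_k$. So (4.2) and (4.3) bound all the costs.

*Step 2: some solution has weight at most $66D(G)$.* Let $a$ attain $D(G)$. For each arm $i$ that it uses, let $t_l$ be the time of the $2^l$th use, whenever this exists. Put $x_l=e_i(t_l)$. Then $x_0=0$ and $x_l-x_{l-1}\le2^l(t_l-t_{l-1})$. Hence

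$$\sum_{j=1}^l\frac{x_j}{2^{j-1}}\le\sum_{s=1}^l2^s(t_s-t_{s-1})\sum_{j\ge s}2^{1-j}\le4t_l.$$

Put $u_0=0$, and obtain $u_l$ by rounding $u_{l-1}+\lceil x_l/2^{l-1}\rceil$ up to $\mathcal U$. Since $l\le t_l$ and $l\le J$, induction gives

$$u_l\le\Big(1+\frac1{J+1}\Big)^l\Big(l+\sum_{j=1}^l\frac{x_j}{2^{j-1}}\Big)\le16t_l.\tag{4.4}$$

The $l$th term of (4.2) is at most $2^lb_i(x_l)$. This is at most twice the cost in $a$ of uses $2^{l-1}+1,\dots,2^l$ of arm $i$. The term $b_i(0)$ is the cost of its first use. The fees of these schedules thus total at most $2D(G)$.

Assign the stages $k\le5$ to the schedule of arm $a_0$. Their total length is at most 64, so their charges total at most $64b_{a_0}(0)$.

For $k\ge6$, choose the time $t$ in the window $[2^{k-6},2^{k-5})$ at which $a$ has least cost. Assign stage $k$ to the schedule of $i=a_t$. Let $l$ be the largest level of this arm with $t_l\le t$. By (4.4), $u_l<h_k$, so $l(k)\ge l$. Also $e_i(t)\le2^{l+1}t\le2^lh_k$. The charge is therefore at most $2^kb_i(e_i(t))$, which is at most 64 times the cost of $a$ in the window.

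The windows are disjoint and lie in $[1,n)$. Hence the charges total at most $64D(G)$.

*Step 3: computation.* Regard each pair consisting of a schedule and a set of stages as a weighted set. Its weight is the fee plus the charges for those stages. A greedy choice requires, for each arm and each $s$, the least weight of a pair serving $s$ uncovered stages.

This is a shortest path problem. A node records $l$, $u_l$, and the number of stages served so far. The initial cost is $b_i(0)$. A step from $u_l$ to $u_{l+1}$ pays the next term of (4.2). It also serves a chosen number of the cheapest uncovered stages with $u_l\le h_k<u_{l+1}$, at the charges (4.3). A final step takes $u_{l+1}=\infty$ and pays no fee. The graph has size polynomial in $J$.

The greedy algorithm selects at most $J+1$ schedules. Step 1 turns them into polynomially many blocks.

It remains to control precision. If some $b_i(0)=0$ with $i\in G$, use that arm throughout. Otherwise replace each required value of $b_i$ by an upper approximation with error at most $\min_{i\in G}b_i(0)/(4n)$. Repeated squaring with rounding does this in polynomial time. The coefficients of the values $b_i$ in the solution of Step 2 sum to at most $4n$, and $D(G)\ge\min_{i\in G}b_i(0)$. That solution therefore has approximate weight at most $67D(G)$. Chvátal's theorem proves the first assertion.

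For the second, there are at most $2n$ subsets of stages. Find the cheapest schedule for each subset by the same shortest path calculation. Then find the cheapest partition of the stages by dynamic programming over subsets. □

### 4.2. Proof of Theorem 4.1

The strategy proceeds in epochs. At the start of an epoch, let $G$ be the set of arms with no observed death. If $|G|\le1$, use the remaining arm forever, or any arm if none remains. This causes no avoidable deaths.

Otherwise let $F$ be the set of arms used by $a^G$. If there is only one, add a second arm of $G$ to $F$. Thus $2\le|F|\le J+1$. Repeat $a^G$ periodically until a death is observed on an arm of $F$, and then start a new epoch. At most $K$ sequences are ever computed.

Condition on the history $H$ at the start of an epoch with $|G|\ge2$. The arms remain independent. For $i\in G$, let $y_i$ be its exposure and put $Z_i=q_i+b_i(y_i)\le1$. Arm $i$ is good with posterior probability $q_i/Z_i$. Hence, for every $i\in F$,

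$$P\{F\subseteq\Gamma\mid H\}=\prod_{j\in F}\frac{q_j}{Z_j}\ge\frac Q{Z_i}.\tag{4.5}$$

Suppose position $r$ of $a^G$ uses arm $i$, with exposure $x$ computed within $a^G$. In each repetition the actual exposure at that position is at least $x$. The posterior probability that the epoch reaches this point and arm $i$ is bad is therefore at most $b_i(x)/Z_i$.

Discount factors in repetition $j=0,1,\dots$ are at most $\alpha_{jn+1}$, and $\sum_j\alpha_{jn+1}\le2$. By (4.5) and Lemma 4.3, the conditional expected loss in the epoch is at most

$$\frac{2\rho}{Q}\,D(G)\,P\{F\subseteq\Gamma\mid H\}.\tag{4.6}$$

If $F\subseteq\Gamma$, the epoch never ends. The events "this epoch is reached and $F\subseteq\Gamma$" are consequently disjoint for different epochs. On each of them $|\Gamma|\ge2$. Also $\Gamma\subseteq G$, so $D(G)\le D(\Gamma)$. Taking expectations in (4.6), summing over epochs, and applying Lemma 4.2 gives

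$$L(\tau)\le\frac{2\rho}{Q}\,E[D(\Gamma);\,|\Gamma|\ge2]\le\frac{4\exp(1)\,\rho}{Q}\,L.$$

Since $4\cdot67\exp(1)<730$, both assertions follow. □

**Corollary 4.4.** Suppose P $\ne$ NP. Consider cure bandits in which each arm is bad with probability at most $1/\log_2n$. Efficient deterministic strategies can guarantee the ratio $L(\tau)/L=O(\log\log n)$, and cannot guarantee $o(\log\log n)$.

**Proof.** Combine Theorems 3.2 and 4.1. □

## 5. Discussion

A living patient supplies information on every time scale for a single initial cost. An arm that has been tried once may then serve as the interim treatment during some periods of the trial and be unsuitable during others. Theorem 2.1 shows that these patterns can be arbitrary, even with geometric lifetimes. Choosing which arms to try thus contains the set cover problem. Part (c) attributes the difficulty to censoring, since the same bandits need only one exploratory patient when responses are immediate.

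The results have the following limits.

- They concern regret. In the bandits of Section 2, every strategy has total expected lifetime within a factor $1+o(1)$ of the maximum.
- Theorem 3.2 and Corollary 3.3 use exponentially long horizons. They do not exclude a constant ratio in time polynomial in $n$, and Theorem 4.1 attains one when $Q$ is bounded away from zero. Theorem 3.1 needs only a polynomial horizon and no complexity assumption.
- The matching upper bound is proved only for cure bandits with $Q$ bounded away from zero. We have not determined the best ratio for general priors.
- The construction uses very unequal mean lifetimes. We do not know whether hardness persists when all possible hazard rates lie within a fixed factor of one another.
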